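\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathsf{M}}
\numberwithin{equation}{section}

\begin{document}

\title{Two Sharp Forms of a Conjecture of Aldous\\ on the Branching Bandit Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aldous conjectured that myopic (greedy) search of a tree with independent random edge weights stochastically maximizes the best value found in $n$ steps. Stacey showed that this is false in general. We prove two exact forms of the conjecture, valid for every $n$. First, myopic search maximizes the expected utility of the best value in every branching random walk if and only if the utility is nondecreasing and convex. Second, stochastic optimality does hold, jointly for all order statistics of the values found, whenever the weights have a nonincreasing density on the positive half-line, as centered Gaussian weights do. Both results come from a finite-horizon theorem for branching bandits. That theorem also removes geometric discounting from the index theorem for identical monotone arms, and extends the theorem of Chen, Lin and Zhang on Feldman's bandit from two arms to trees.
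\end{abstract}

\section{Introduction}
\label{sec:introduction}

In a bandit problem an agent spends a limited number of trials on competing options, called arms, and what she sees in one trial guides her choice in the next. Often the options are not fixed in advance. Testing a design suggests variants of it, and expanding a node of a search tree exposes its children. Problems in which the arm played is replaced by new arms are called branching bandits.

The study of bandits began with Thompson \cite{Thompson1933}. For independent arms and geometrically discounted rewards, Gittins \cite{Gittins1979} showed that a priority rule is optimal. Whittle \cite{Whittle1981} and Weiss \cite{Weiss1988} extended this to arms that arrive or branch. With a fixed number of trials the index theorem fails in general \cite{Berry1985}, and the best choice usually depends on both the time left and the agent's attitude to risk.

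Our leading example is the search problem of Aldous \cite{Aldous1992}. The edges of the infinite rooted binary tree carry independent weights with a common law $\mu$, and the value of a vertex is the sum of the weights on its path from the root. In each trial the agent examines one new edge leaving a vertex that she has already reached, and learns the value at its other end. (Searches that jump ahead, in the sense of \cite{Pemantle2009}, are not considered in this paper.) Let $B_n^\theta$ be the best value known after $n$ trials under a strategy $\theta$. The \textit{myopic strategy} $\M$, also called greedy or best-first search, always examines an edge leaving the highest vertex that still has one. Aldous conjectured that
\begin{equation}\label{eq:aldous}
	\PP\bigl(B_n^{\M}\ge \ell\bigr)\ge \PP\bigl(B_n^{\theta}\ge \ell\bigr)\qquad\text{for all $n$, $\ell$ and $\theta$.}
\end{equation}
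Stacey \cite{Stacey1999} disproved the conjecture, and showed that in a weaker sense no algorithm is significantly better than the greedy one. Karp and Pearl \cite{Karp1983} and Pemantle \cite{Pemantle2009} studied the asymptotic cost of finding nearly optimal paths in such trees. Tuisov \cite{Tuisov2026} recently related best-first orderings to a one-step expected improvement. To our knowledge, optimality of $\M$ for a given $n$ has not been established, even for the mean of $B_n$.

A parallel question arose for the two-armed bandit of Feldman \cite{Feldman1962}, in which two known payoff laws are assigned to the arms in an unknown order. Feldman proved that myopic play maximizes the expected total payoff, and Rodman \cite{Rodman1978} extended this to many arms. Nouiehed and Ross \cite{Nouiehed2018} conjectured that for Bernoulli payoffs it maximizes the number of wins stochastically. Chen, Lin and Zhang \cite{Chen2022} proved the two-armed case by solving a more general problem: they found exactly which utilities and payoff laws make myopic play optimal.

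We ask their question about searching a tree. Which utilities make the myopic strategy optimal for all weights, and which weights make it optimal for all utilities?

The first answer is Theorem \ref{thm:convex}. The myopic strategy maximizes $\E\,\Phi(B_n)$ in every branching random walk if and only if
\begin{equation}\label{eq:intro-convex}
	\text{$\Phi$ is nondecreasing and convex.}
\end{equation}
Thus \eqref{eq:aldous} becomes true for every $\mu$ when stochastic order is replaced by increasing convex order. In particular, greedy search maximizes the expected best value for every budget.

The second answer is Theorem \ref{thm:density}. Inequality \eqref{eq:aldous} itself is true if
\begin{equation}\label{eq:intro-density}
	\text{the restriction of $\mu$ to $(0,\infty)$ has a nonincreasing density.}
\end{equation}
Nothing is assumed about $\mu$ on $(-\infty,0]$. This covers every unimodal law with a nonpositive mode, and an integer version covers weights $\pm1$. Under \eqref{eq:intro-density} the myopic strategy even maximizes the expectation of every nondecreasing symmetric function of the $n$ values found. No other shape of the positive part of $\mu$ guarantees this from all starting positions.

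Both answers follow from Theorem \ref{thm:main}, which concerns general branching bandits with a finite horizon and has two further consequences. For identical monotone arms, branching or not, playing the highest arm is optimal for every nonincreasing discount sequence. This goes beyond the results for geometric discounting in \cite{Banks1992,Krishnamurthy2015} and for mean search times in \cite{Chandrasekaran2014,Katehakis2026}. Also, the criterion of \cite{Chen2022} remains necessary and sufficient when there are many arms and they branch.

The proof starts from Feldman's idea of interchanging the first two trials. We also take from Rodman the use of monotonicity in unnormalized weights, and from Chen, Lin and Zhang the idea of carrying past payoffs through the induction. With branching, a comparison of two arms leads at once to comparisons among many. We therefore study the regret of one arm against all the others, and show that it depends only on the arms strictly above it. Interchange proofs of the index theorem, such as \cite{Varaiya1985}, use a related irrelevance of low arms under geometric discounting. Here it removes all other arms from the negative term of Feldman's recursion, and this lets the induction close.

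Section \ref{sec:preliminaries} defines the model and the two search problems. Section \ref{sec:main} gives the dynamic programming equation, proves the general theorem, and then derives the results described above.

\section{Preliminaries}
\label{sec:preliminaries}

A \emph{list} is a finite, possibly empty, collection in which repetitions are allowed and order is ignored. Functions of lists are identified with symmetric functions of finite sequences. We write $+$ for joining lists or adding an entry, and $-$ for deleting an entry. For a list $C$ of real numbers, $C_{>b}$ is the list of its entries that exceed $b$.

Let $S\subset\R$ be a Borel set of \emph{positions} and let $O$ be a measurable space of \emph{outcomes}. Each arm has a position, and we name arms by their positions. Playing an arm $a$ produces an outcome $o$ with conditional law $P(a,\ud o)$ given the past, where $P$ is a probability kernel. The arm is then replaced by a list $K(o)$ of new arms, its \emph{children}, where $K$ is measurable. The other arms do not move.

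Fix a horizon $n\ge1$. A \emph{state} is a pair $(A,H)$. Here $A$ is the list of available arms, and the \emph{history} $H$ is the list of outcomes so far, of length $|H|\le n$. The state is \emph{terminal} if $|H|=n$ or $A$ is empty. Play then stops and the agent receives the utility $U(H)$, where $U$ is a real measurable function. Since $H$ is a list, the utility does not depend on the order of the outcomes. We call this model a \emph{branching bandit}.

A strategy $\theta$ chooses an available arm at each trial, as a measurable function of the past and of an independent randomization. Write $\E^\theta_{A,H}$ for expectation when $\theta$ is used from $(A,H)$. We assume that
\begin{equation}\label{eq:finite}
	\sup_\theta \E^\theta_{A,H}|U|<\infty\qquad\text{for every state $(A,H)$,}
\end{equation}
which is automatic if $U$ is bounded.

\medskip
\noindent{\bf Problem (BB).} Find a strategy that attains
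\begin{equation}
	V(A,H):=\sup_\theta \E^\theta_{A,H}\,U.
\end{equation}

For $|H|=n-1$, the expected utility of playing $a$ in the last trial is
\begin{equation}\label{eq:Gamma}
	\Gamma(a\mid H):=\int U(H+o)\,P(a,\ud o).
\end{equation}
In our optimality theorems $\Gamma$ is nondecreasing in $a$. Accordingly, a strategy is called \emph{myopic} if it always plays an arm of highest position. Ties may be broken in any way, and $\M$ denotes any such strategy.

A branching bandit is \emph{marked} if outcomes are pairs $(a,\omega)$, where $a$ is the position played and the \emph{mark} $\omega$ has a law $Q$ not depending on $a$, and if
\begin{equation}\label{eq:marked}
	K(a,\omega)=\bigl(h_1(a,\omega),\dots,h_{N(\omega)}(a,\omega)\bigr).
\end{equation}
Under every strategy the successive marks are independent with law $Q$.

We shall use two search models.

\medskip
\noindent{\bf The weighted tree.} Fix an integer $d\ge1$ and a law $\mu$ on $\R$. Let $S=O=\R$, let $P(a,E)=\mu(E-a)$, and let $K(y)$ consist of $d$ copies of $y$. An arm is an unexamined edge leaving a vertex already reached. Its position is the value of that vertex, and the outcome is the value of the new vertex. Aldous's problem has $d=2$ and initial list $(0,0)$. If $\mu$ and the initial positions are integer-valued, we may take $S=O=\Z$.

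\medskip
\noindent{\bf The branching random walk.} This is a marked bandit with $S=\R$ and $h_k(a,\omega)=a+\xi_k(\omega)$, in which the outcome $(a,\omega)$ carries a \emph{prize} $a+\eta(\omega)$. The variables $N\ge0$, $\eta$ and $\xi_1,\dots,\xi_N$ may be dependent. We assume that
\begin{equation}\label{eq:zeta}
	\zeta:=\max\{0,\eta,\xi_1,\dots,\xi_N\}\quad\text{has finite mean.}
\end{equation}
Given an initial record $x\in\R$, let $B_{n,j}$ be the maximum of $x$ and the $j$th largest prize obtained, with $B_{n,j}=x$ if there are fewer than $j$ prizes. Put $B_n=B_{n,1}$.

\begin{rem}
	The weighted tree is the branching random walk with $N=d$ and $\eta=\xi_1=\dots=\xi_d$ of law $\mu$. Taking $\eta=\max_k\xi_k$ for a general displacement vector gives the version of tree search in which one trial reveals all the children of a vertex.
\end{rem}

Condition \eqref{eq:intro-density} will be used in the following form.

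\begin{lem}\label{lem:density}
	For a finite measure $\nu$ on $(0,\infty)$, the following are equivalent.

	1) $\nu$ has a nonincreasing density.

	2) $\nu(E+t)\le\nu(E)$ for all $t>0$ and all Borel sets $E\subset(0,\infty)$.

	3) The same inequality holds for all $t>0$ and all $E=(r,s]$ with $0\le r<s$.
\end{lem}
\begin{proof}
	Clearly 1) implies 2), and 2) implies 3). Under 3), the function $s\mapsto\nu((0,s])$ is midpoint concave and monotone, hence concave on $(0,\infty)$. It tends to $0$ as $s\downarrow0$, so it is the integral of its nonincreasing right derivative.
\end{proof}

\section{Main results}
\label{sec:main}

We first record the standard dynamic programming equation. For a nonterminal state $(A,H)$, an arm $a\in A$ and a function $G$ of states, put
\begin{equation}
	T_aG(A,H)=\int G\bigl(A-a+K(o),H+o\bigr)\,P(a,\ud o).
\end{equation}

\begin{thm}\label{thm:dp}
	The function $V$ is finite and measurable. It equals $U(H)$ at terminal states, and at all other states
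	\begin{equation}\label{eq:dp}
		V(A,H)=\max_{a\in A}T_aV(A,H).
	\end{equation}
	A strategy that always plays a maximizing arm is optimal. The integrals $T_aV$, and the iterated integrals $T_aT_bV$ for two different arms when at least two trials remain, converge absolutely.
\end{thm}
\begin{proof}
	Define $\bar V\ge0$ backward by the recursion \eqref{eq:dp}, with terminal values $|U|$. It is measurable, and it equals the expectation of $|U|$ under the strategy that always plays the first maximizer in this recursion. So $\bar V$ is finite by \eqref{eq:finite}.

	The same recursion with terminal values $U$ therefore defines a measurable function $\tilde V$ with $|\tilde V|\le\bar V$. Along any strategy the successive values of $\tilde V$ form a supermartingale, and they form a martingale if only maximizers are played. Hence $\tilde V=V$ and such strategies are optimal. The last assertion follows from $T_a\bar V\le\bar V$ and $T_aT_b\bar V\le\bar V$.
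\end{proof}

Our general theorem gives three conditions under which the maximum in \eqref{eq:dp} is always attained by the highest arm. Each involves only one trial.

\begin{thm}\label{thm:main}
	Suppose that $\Gamma(a\mid H)$ is nondecreasing in $a$ for every history $H$ of length $n-1$, and that one of the following conditions holds.
	\begin{itemize}
		\item[\rm(I)] Whenever $b\le b'$, we have $P(b,E)\le P(b',E)$ for every measurable set $E\subset\{o: K(o)_{>b'}\ne\emptyset\}$.
		\item[\rm(II)] The bandit is marked, each $h_k(a,\omega)$ is nondecreasing in $a$, and the difference $\Gamma(a\mid H)-\Gamma(b\mid H)$ depends on $H$ only through its marks.
		\item[\rm(III)] The bandit is marked, $S=\R$, $h_k(a,\omega)=a+\xi_k(\omega)$, and
		\begin{equation}\label{eq:III}
			\Gamma(a+t\mid H')-\Gamma(b\mid H')\ge\Gamma(a\mid H)-\Gamma(b\mid H)
		\end{equation}
		for all $a,b\in\R$ and $t\ge0$, whenever $H'$ is obtained from $H$ by adding $t$ to the positions in some of its entries.
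	\end{itemize}
	Then every myopic strategy solves Problem (BB) from every state.
\end{thm}

\begin{rem}
	Monotonicity of $\Gamma$ says that myopic play is optimal in the last trial, so it is necessary. For Feldman's bandit it is also sufficient \cite{Chen2022}. In general it is not, as the converse parts of Theorems \ref{thm:convex} and \ref{thm:density} will show.
\end{rem}

The proof rests on three lemmas. For $|H|\le n-1$, define the \emph{regret} of playing $b$ when the other available arms form the list $C$:
\begin{equation}
	R(b;C,H)=V(C+b,H)-T_bV(C+b,H).
\end{equation}
By Theorem \ref{thm:dp}, $R\ge0$ and $R(b;\emptyset,H)=0$. When one trial remains,
\begin{equation}\label{eq:last}
	R(b;C,H)=\max_{c\in C}\bigl[\Gamma(c\mid H)-\Gamma(b\mid H)\bigr]^+,\qquad |H|=n-1,
\end{equation}
where an empty maximum is $0$. For $|H|\le n-2$, the expected regret of $b$ after another arm $a$ has been played is
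\begin{equation}\label{eq:J}
	J(a,b;C,H)=\int R\bigl(b;C+K(o),H+o\bigr)\,P(a,\ud o).
\end{equation}
It is finite by Theorem \ref{thm:dp}. The two arms may have equal positions. The first lemma is Feldman's interchange in this notation.

\begin{lem}\label{lem:swap}
	If $|H|\le n-2$ and $A=C+a+b$, then
	\begin{equation}\label{eq:swap}
		T_aV(A,H)-T_bV(A,H)=J(a,b;C,H)-J(b,a;C,H).
	\end{equation}
\end{lem}
\begin{proof}
	After $a$ has been played, $b$ is still available. By the definition of $R$,
	\begin{align*}
		T_aV(A,H)={}&J(a,b;C,H)\\
		&+\iint V\bigl(C+K(o)+K(o'),H+o+o'\bigr)\,P(b,\ud o')\,P(a,\ud o).
	\end{align*}
	The double integral converges absolutely. Since lists are unordered, Fubini's theorem shows that it is symmetric in $a$ and $b$. Subtract the same identity with $a$ and $b$ exchanged.
\end{proof}

We shall prove the following properties by backward induction on $k$. Each is asserted for all lists $C$ and all histories $H$ of length $k$.
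\begin{itemize}
	\item[$(\mathrm{L}_k)$] $R(b;C,H)=R(b;C_{>b},H)$ for every $b$.
	\item[$(\mathrm{R}_k)$] $R(b;C,H)$ is nonincreasing in $b$.
	\item[$(\mathrm{J}_k)$] $J(b,a;\emptyset,H)\le J(b',a;\emptyset,H)$ whenever $b\le b'\le a$.
\end{itemize}
Property $(\mathrm{L}_k)$ implies that a highest arm has zero regret. Both $(\mathrm{L}_{n-1})$ and $(\mathrm{R}_{n-1})$ follow from \eqref{eq:last} when $\Gamma$ is nondecreasing.

\begin{lem}\label{lem:step}
	Let $k\le n-2$, and assume $(\mathrm{L}_{k+1})$, $(\mathrm{R}_{k+1})$ and $(\mathrm{J}_k)$. If $|H|=k$ and $a$ is at least as large as every entry of $C+b$, then
	\begin{equation}\label{eq:recursion}
		R(b;C+a,H)=J(a,b;C,H)-J(b,a;\emptyset,H).
	\end{equation}
	Moreover, $(\mathrm{L}_k)$ and $(\mathrm{R}_k)$ hold.
\end{lem}
\begin{proof}
	No entry of $C$ exceeds $a$, so $(\mathrm{L}_{k+1})$ gives
	\begin{equation}\label{eq:drop}
		J(c,a;C,H)=J(c,a;\emptyset,H)\qquad\text{for every position $c$.}
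	\end{equation}
	Using $(\mathrm{R}_{k+1})$, \eqref{eq:drop}, $(\mathrm{J}_k)$ and \eqref{eq:drop} in turn, we get
	\begin{align*}
		J(a,b;C,H)&\ge J(a,a;C,H)=J(a,a;\emptyset,H)\\
		&\ge J(b,a;\emptyset,H)=J(b,a;C,H).
	\end{align*}
	By Lemma \ref{lem:swap}, $T_aV\ge T_bV$ at $(C+a+b,H)$. Since $b$ and $C$ were arbitrary, every highest arm attains the maximum in \eqref{eq:dp}, and so has zero regret, at every nonterminal state with $|H|=k$. The left side of \eqref{eq:swap} is therefore $R(b;C+a,H)$, and \eqref{eq:recursion} follows from \eqref{eq:drop}.

	For $(\mathrm{L}_k)$, consider $R(b;D,H)$ for a list $D$. If $D_{>b}$ is empty, then $b$ is a highest arm and the regret is $0$. Otherwise write $D=C+a$ with $a=\max D>b$. By $(\mathrm{L}_{k+1})$, the right side of \eqref{eq:recursion} is unchanged when $C$ is replaced by $C_{>b}$. Thus $R(b;D,H)=R(b;D_{>b},H)$.

	For $(\mathrm{R}_k)$, let $b\le b'$. If $D_{>b'}$ is empty, then $R(b';D,H)=0\le R(b;D,H)$. Otherwise $D=C+a$ with $a=\max D>b'$, and \eqref{eq:recursion} applies to both $b$ and $b'$. On passing from $b$ to $b'$, the term $J(a,b;C,H)$ does not increase by $(\mathrm{R}_{k+1})$, and the subtracted term does not decrease by $(\mathrm{J}_k)$.
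\end{proof}

It remains to supply $(\mathrm{J}_k)$. Under (II) and (III) this needs a stronger induction hypothesis, in which an arm and its part of the history can be raised together.

A \emph{lift} is a relation $\nearrow$ between positions. Under (II) there is a single lift, and $a\nearrow a'$ means $a\le a'$. Under (III) there is one lift for each $t\ge0$, and $a\nearrow a'$ means $a'=a+t$. In both cases any two positions $b\le b'$ are related by some lift. All occurrences of $\nearrow$ in one statement refer to the same lift.

For lists of arms, $C\nearrow C'$ means that all entries of $C$ and $C'$ can be paired so that $c\nearrow c'$ in every pair. Pairing the entries in decreasing order then works as well. For histories, $H\nearrow H'$ means that $H'$ is obtained by lifting the positions in some entries of $H$, possibly none, and keeping all marks. Under either condition,
\begin{equation}\label{eq:children}
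	a\nearrow a'\quad\text{implies}\quad K(a,\omega)\nearrow K(a',\omega).
\end{equation}
Also, if $a\nearrow a'$, $H\nearrow H'$ and $|H|=n-1$, then for every $b$,
\begin{equation}\label{eq:liftGamma}
	\Gamma(a'\mid H')-\Gamma(b\mid H')\ge\Gamma(a\mid H)-\Gamma(b\mid H).
\end{equation}
Under (III) this is \eqref{eq:III}. Under (II) we may replace $H'$ by $H$ on the left and use monotonicity of $\Gamma$.

\begin{lem}\label{lem:lift}
	Assume the hypotheses of Theorem \ref{thm:main} with condition {\rm(II)} or {\rm(III)}. For every $k\le n-1$, properties $(\mathrm{L}_k)$ and $(\mathrm{R}_k)$ hold, and for histories $H\nearrow H'$ of length $k$,
	\begin{align}
		R(b;D',H')&\ge R(b;D,H)&&\text{if $D\nearrow D'$,}\label{eq:up}\\
		R(b';D,H')&\le R(b;D,H)&&\text{if $b\nearrow b'$.}\label{eq:down}
	\end{align}
\end{lem}
\begin{proof}
	For $k=n-1$, use \eqref{eq:last}. Inequality \eqref{eq:up} follows by applying \eqref{eq:liftGamma} to each pair $c\nearrow c'$ of entries. Inequality \eqref{eq:down} follows by applying it to $b\nearrow b'$, with each $c\in D$ as the fixed arm.

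	Let $k\le n-2$, assume all the assertions for $k+1$, and let $H\nearrow H'$ have length $k$. We claim that, whatever the order of $a$ and $b$,
	\begin{align}
		J(a',b;C',H')&\ge J(a,b;C,H)&&\text{if $a\nearrow a'$ and $C\nearrow C'$,}\label{eq:Jup}\\
		J(a,b';C,H')&\le J(a,b;C,H)&&\text{if $b\nearrow b'$.}\label{eq:Jdown}
	\end{align}
	In the first case, by \eqref{eq:children}, every mark $\omega$ satisfies
	\[
		C+K(a,\omega)\nearrow C'+K(a',\omega),\qquad H+(a,\omega)\nearrow H'+(a',\omega).
	\]
	Apply \eqref{eq:up} at length $k+1$ and integrate against $Q$ to get \eqref{eq:Jup}. In the second case $H+(a,\omega)\nearrow H'+(a,\omega)$, and \eqref{eq:Jdown} follows in the same way from \eqref{eq:down}.

	Taking empty lists and $H'=H$ in \eqref{eq:Jup} gives $(\mathrm{J}_k)$. By Lemma \ref{lem:step}, we now have $(\mathrm{L}_k)$, $(\mathrm{R}_k)$ and \eqref{eq:recursion} at length $k$.

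	We prove \eqref{eq:up} at length $k$. If $D_{>b}$ is empty, its right side is $0$. Otherwise write $D=C+a$ and $D'=C'+a'$, where $a$ and $a'$ are the largest entries. Then $C\nearrow C'$, $a\nearrow a'$ and $a'\ge a>b$. By \eqref{eq:recursion}, \eqref{eq:Jup} and \eqref{eq:Jdown},
	\begin{align*}
		R(b;D',H')&=J(a',b;C',H')-J(b,a';\emptyset,H')\\
		&\ge J(a,b;C,H)-J(b,a;\emptyset,H)=R(b;D,H).
	\end{align*}

	Finally we prove \eqref{eq:down} at length $k$. If $D_{>b'}$ is empty, its left side is $0$. Otherwise write $D=C+a$ with $a=\max D>b'\ge b$. By \eqref{eq:recursion}, \eqref{eq:Jdown} and \eqref{eq:Jup},
	\begin{align*}
		R(b';D,H')&=J(a,b';C,H')-J(b',a;\emptyset,H')\\
		&\le J(a,b;C,H)-J(b,a;\emptyset,H)=R(b;D,H).\qedhere
	\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
	It suffices to prove $(\mathrm{L}_k)$ for every $k\le n-1$. A highest arm then always has zero regret, and Theorem \ref{thm:dp} applies. Under (II) or (III), this is part of Lemma \ref{lem:lift}.

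	Assume (I). We know $(\mathrm{L}_{n-1})$ and $(\mathrm{R}_{n-1})$. Suppose that $(\mathrm{L}_{k+1})$ and $(\mathrm{R}_{k+1})$ hold, and let $|H|=k$ and $b\le b'\le a$. The function
	\[
		o\longmapsto R\bigl(a;K(o),H+o\bigr)
	\]
	is nonnegative. By $(\mathrm{L}_{k+1})$ it vanishes unless $K(o)$ has an entry exceeding $a$, and hence exceeding $b'$. By (I), its integral against $P(b,\cdot)$ is at most its integral against $P(b',\cdot)$. This is $(\mathrm{J}_k)$, and Lemma \ref{lem:step} gives $(\mathrm{L}_k)$ and $(\mathrm{R}_k)$.
\end{proof}

We can now identify the utilities of the best prize for which myopic search is always optimal.

\begin{thm}\label{thm:convex}
	Let $\Phi:\R\to\R$.

	1) Suppose that $\Phi$ is nondecreasing and convex. In every branching random walk, for every horizon $n$, initial record $x$ and initial list of arms, every myopic strategy maximizes
	\[
		\E\bigl[\Phi(B_{n,1})+\dots+\Phi(B_{n,k})\bigr]\qquad\text{for each $k\ge1$.}
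	\]
	The value $+\infty$ is allowed.

	2) Conversely, suppose that some myopic strategy maximizes $\E\,\Phi(B_n)$ in each branching random walk with finitely many marks, for each $n\le3$, each $x$ and each pair of initial arms. Then $\Phi$ is nondecreasing and convex.
\end{thm}
\begin{proof}
	1) Let $\rho$ be the measure on $[x,\infty)$ for which $\rho([x,\ell])$ is the right derivative of $\Phi$ at $\ell$. Then
	\[
		\Phi(y)=\Phi(x)+\int(y-\ell)^+\rho(\ud\ell),\qquad y\ge x.
	\]
	By Tonelli's theorem, it suffices to treat $U=\sum_{j\le k}(B_{n,j}-\ell)^+$ for a fixed $\ell\ge x$. From a nonterminal state $(A,H)$, every future prize is at most $\max A$ plus the sum of $\zeta$ over the future marks. So \eqref{eq:zeta} gives \eqref{eq:finite}.

	Let $m(H)$ be the maximum of $\ell$ and the $k$th largest prize in $H$, with $m(H)=\ell$ if $|H|<k$. A new prize $y$ increases $U$ by $(y-m(H))^+$. Hence
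	\[
		\Gamma(a\mid H)-\Gamma(b\mid H)=G\bigl(a-m(H)\bigr)-G\bigl(b-m(H)\bigr),
	\]
	where $G(z)=\E(z+\eta)^+$ is nondecreasing. In particular $\Gamma$ is nondecreasing. If some positions in $H$ are raised by $t\ge0$, then $m(H)\le m(H')\le m(H)+t$. Therefore
	\[
		a+t-m(H')\ge a-m(H),\qquad b-m(H')\le b-m(H).
	\]
	This proves \eqref{eq:III}, and Theorem \ref{thm:main} applies with condition (III).

	2) Take $n=1$, $\eta=0$, two arms $a>b$ and $x=b$. This gives $\Phi(a)\ge\Phi(b)$, so $\Phi$ is nondecreasing.

	Next fix $y\in\R$ and $0<\delta<u$, and choose $v>u+\delta$. Take $n=3$, arms $b=y-v$ and $a=b+\delta$, and $x=b$. Use the following three marks, each named after its number of children:
	\[
		\begin{array}{c|c|c|c}
			\text{mark}&\text{probability}&\eta&\text{displacements of the children}\\\hline
			\mathtt{0}&1-\varepsilon^2-\varepsilon^3&-3v&\text{none}\\
			\mathtt{1}&\varepsilon^2&u&u\\
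			\mathtt{2}&\varepsilon^3&v&v,\ v
		\end{array}
	\]
	Every arm played has position at most $a+2v$, so a prize with mark $\mathtt{0}$ never exceeds $x$.

	Let $\theta$ play $b$ first and then continue myopically. Run $\M$ and $\theta$ on the same word of three marks, ignoring unused marks. Since $\delta<u$, each strategy exhausts the family of its first arm before it plays the other initial arm. Ties occur only between siblings and do not matter. Put $\Delta(z)=\Phi(a+z)-\Phi(b+z)$. We compute $\Phi(B_3^{\M})-\Phi(B_3^\theta)$ word by word.

	The words containing no $\mathtt{0}$ have total probability $O(\varepsilon^6)$. The words beginning with $\mathtt{00}$ give $0$. For $i\ne\mathtt{0}$ and any $j$, the words $ij\mathtt{0}$ and $\mathtt{0}ij$ are equally likely and give $\Delta(z)$ and $-\Delta(z)$ respectively. Here $z=\eta(i)$ if $j=\mathtt{0}$, and $z=\eta(i)+\eta(j)$ otherwise. These contributions cancel. Four words remain:
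	\[
		\mathtt{101}:\ 0,\qquad \mathtt{102}:\ -\Delta(v),\qquad \mathtt{201}:\ \Delta(u+v),\qquad \mathtt{202}:\ \Delta(2v).
	\]
	The last has probability $O(\varepsilon^6)$. Thus
	\[
		0\le\E\,\Phi(B_3^{\M})-\E\,\Phi(B_3^\theta)=\varepsilon^5\bigl[\Delta(u+v)-\Delta(v)\bigr]+O(\varepsilon^6).
	\]
	Letting $\varepsilon\downarrow0$, we obtain
	\begin{equation}\label{eq:wright}
		\Phi(y+u+\delta)-\Phi(y+u)\ge\Phi(y+\delta)-\Phi(y).
	\end{equation}
	Take $\delta=u/2$ and add \eqref{eq:wright} at $y$ and at $y+u/2$. The result is $\Phi(y+2u)-\Phi(y+u)\ge\Phi(y+u)-\Phi(y)$. So $\Phi$ is midpoint convex and monotone, hence convex.
\end{proof}

Next we allow all nondecreasing utilities and restrict the weights. In the weighted tree, let $Y_1,\dots,Y_n$ be the values found in the $n$ trials. Call a strategy \emph{stochastically optimal} if it maximizes $\E\,\Psi(Y_1,\dots,Y_n)$ for every bounded symmetric Borel function $\Psi$ that is nondecreasing in each variable. Equivalently, its vector of order statistics stochastically dominates that of every other strategy.

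\begin{thm}\label{thm:density}
	Consider the weighted tree with any $d\ge1$.

	1) If $\mu$ satisfies \eqref{eq:intro-density}, then every myopic strategy is stochastically optimal, for every horizon and every nonempty initial list. The same holds if $\mu$ and the initial positions are integer-valued and $\mu\{1\}\ge\mu\{2\}\ge\cdots$.

	2) Conversely, let $\nu$ be a probability law on $(0,\infty)$ that has no nonincreasing density. There are a law $\mu$ whose conditional law on $(0,\infty)$ is $\nu$, and two initial arms, for which no myopic strategy is stochastically optimal at horizon $2$.
\end{thm}
\begin{proof}
	1) Take $U=\Psi$. Then $\Gamma(a\mid H)=\int\Psi(H,a+z)\,\mu(\ud z)$ is nondecreasing in $a$. Let $b\le b'$. The outcomes with a child above $b'$ are the values $y>b'$. For a Borel set $E\subset(b',\infty)$, Lemma \ref{lem:density} gives
	\[
		P(b,E)=\mu\bigl((E-b')+(b'-b)\bigr)\le\mu(E-b')=P(b',E).
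	\]
	In the integer case, take $S=O=\Z$, and the same inequality holds term by term. So Theorem \ref{thm:main} applies with condition (I).

	2) By Lemma \ref{lem:density}, there are $t>0$ and $I=(r,s]$ with $r\ge0$ and $\nu(I+t)>\nu(I)$. Fix $\kappa>t$, let $\mu=p\nu+(1-p)\delta_{-\kappa}$, and start with arms at $0$ and $-t$. Let $\Psi$ be the indicator of the symmetric increasing set
	\[
		\{\max(y_1,y_2)>s\}\cup\{\max(y_1,y_2)>r,\ \min(y_1,y_2)>-\kappa\}.
	\]
	A myopic strategy plays $0$ first. It then plays a child if the weight was positive, and plays $-t$ otherwise. Let $\theta$ play $-t$ first, then a child if the value found lies in $I$, and the arm $0$ otherwise.

	If both observed weights are $-\kappa$, both strategies receive $0$. If exactly one weight is positive, say $z$, the utilities are
	\[
		\begin{array}{c|c|c}
			\text{weights, in order}&\M&\theta\\\hline
			(z,-\kappa)&\mathbf{1}\{z>r\}&\mathbf{1}\{z>r+t\}\\
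			(-\kappa,z)&\mathbf{1}\{z>s+t\}&\mathbf{1}\{z>s\}
		\end{array}
	\]
	Two positive weights occur with probability $p^2$. Hence
	\[
		\E^{\M}\Psi-\E^\theta\Psi\le p(1-p)\bigl[\nu(I)-\nu(I+t)\bigr]+p^2,
	\]
	which is negative for small $p>0$.
\end{proof}

We turn to condition (II). Its first consequence is an index theorem without geometric discounting.

\begin{cor}\label{cor:discount}
	Consider a marked bandit with a nonempty initial list, in which $N\ge1$ and each $h_k(a,\omega)$ is nondecreasing in $a$. Let $a_i$ be the position played in trial $i$.

	1) If $r$ is bounded and nondecreasing, and $\beta_1\ge\beta_2\ge\dots\ge0$ is summable, then every myopic strategy maximizes $\E\sum_i\beta_ir(a_i)$.

	2) Let $\tau_\ell$ be the number of trials made until an arm of position at least $\ell$ is available. Every myopic strategy minimizes $\E\min(\tau_\ell,n)$, for all $\ell$ and $n$.
\end{cor}
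\begin{proof}
	1) For $U=\sum_{i\le n}r(a_i)$ we have $\Gamma(a\mid H)-\Gamma(b\mid H)=r(a)-r(b)$, so Theorem \ref{thm:main} applies with (II) at every horizon. Now use
	\[
		\sum_i\beta_ir(a_i)=\sum_{n\ge1}(\beta_n-\beta_{n+1})\sum_{i\le n}r(a_i).
	\]

	2) We may assume that all initial positions are below $\ell$. On the set $(S\cap(-\infty,\ell))\cup\{\ell\}$, define $\tilde h_k(a,\omega)=\min(h_k(a,\omega),\ell)$ for $a<\ell$, and $\tilde h_k(\ell,\omega)=\ell$. These maps are nondecreasing, and the modified bandit agrees with the original one until level $\ell$ is reached. From then on an arm at $\ell$ is always available. Continue any strategy by playing such arms. A myopic strategy remains myopic, and with $r=\mathbf{1}_{\{\ell\}}$ the total reward in $n$ trials is $n-\min(\tau_\ell,n)$. Apply 1).
\end{proof}

\begin{rem}
	Every stochastically monotone Markov chain on $S$ has the form \eqref{eq:marked} with $N=1$, by the quantile representation. One example is the posterior probability that an arm has the better of two known laws \cite[Lemma 2]{Katehakis2026}. For independent arms of this kind, part 1) extends the theorem of Banks and Sundaram \cite{Banks1992} to finite horizons and all summable nonincreasing discount sequences. Since $n$ trials use at most $n$ fresh arms, part 2) also applies to an infinite pool of identical fresh arms. It strengthens the optimality of $\E\tau_\ell$ in \cite{Chandrasekaran2014,Katehakis2026} to that of every truncated mean. Mean hitting times for several Markov chains were treated by index methods in \cite{Dumitriu2003}.
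\end{rem}

Condition (II) also covers Feldman's bandit, although its arms are dependent. Fix laws $F_1,F_2$ on $\R$ and a probability vector $(q_1,\dots,q_d)$. There are initially $m$ arms. Exactly one is \emph{special}, and it is arm $i$ with prior probability $\pi_i$. Given the past and the identity of the special arm, a trial pays according to $F_1$ if the special arm is played, and according to $F_2$ otherwise. The arm played is replaced by $d$ children. If it was special, its $k$th child becomes special with probability $q_k$, independently of everything else. The agent observes only the payoffs $Z_1,Z_2,\dots$.

For $d=1$ this is the many-armed bandit of \cite{Rodman1978,Nouiehed2018}, and for $d=1$, $m=2$ it is Feldman's. For $d\ge2$ it describes a hidden path in a tree, as in models of sequential decoding \cite{Massey1972} and road tracking \cite{Geman1996}. Let $\varphi$ be a Borel function such that
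\begin{equation}\label{eq:phi}
	\int|\varphi(u+s_1+\dots+s_j)|\,(F_1+F_2)^{\otimes j}(\ud s)<\infty\qquad\text{for all $u\in\R$ and $j\ge1$,}
\end{equation}
and put $g(u)=\int\varphi(u+s)F_1(\ud s)-\int\varphi(u+s)F_2(\ud s)$.

\begin{cor}\label{cor:feldman}
	Always playing an arm that is most likely to be special maximizes $\E\,\varphi(x+Z_1+\dots+Z_n)$ for all $m$, $\pi$, $n$ and $x$ if and only if $g\ge0$ on $\R$. The same is true with ``least likely'' and $g\le0$.
\end{cor}
\begin{proof}
	For $n=1$ and $m=2$, the advantage of the first arm is $(\pi_1-\pi_2)g(x)$. This proves necessity.

	For sufficiency, suppose first that $F_1$ has a finite density $L$ with respect to $F_2$. Give initial arm $i$ the weight $\pi_i$. When an arm of weight $w$ pays $s$, give its $k$th child the weight $wq_kL(s)$. Fix a strategy and condition on its randomization. By induction on $j$, each arm $v$ available after payoffs $s=(s_1,\dots,s_j)$ satisfies
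	\[
		\PP\bigl((Z_1,\dots,Z_j)\in\ud s,\ \text{$v$ is special}\bigr)=w_v\,F_2^{\otimes j}(\ud s).
	\]
	So posterior probabilities are proportional to weights, and the total weight is the density of the payoffs with respect to $F_2^{\otimes j}$. One trial changes the total weight by $w(L(s)-1)$. Our problem is therefore the marked bandit with weights as positions, $Q=F_2$, $h_k(w,s)=wq_kL(s)$, and
	\[
		U\bigl((w_i,s_i)_{i\le n}\bigr)=\varphi\Bigl(x+\sum_{i\le n}s_i\Bigr)\Bigl(1+\sum_{i\le n}w_i\bigl(L(s_i)-1\bigr)\Bigr).
	\]
	From any state, the second factor is bounded in absolute value by a constant times the product of $1+L(s_i)$ over the future marks. Since $(1+L)F_2=F_1+F_2$, assumption \eqref{eq:phi} gives \eqref{eq:finite}. Moreover,
	\[
		\Gamma(w\mid H)-\Gamma(w'\mid H)=(w-w')\,g\Bigl(x+\sum_{i<n}s_i\Bigr).
	\]
	If $g\ge0$, Theorem \ref{thm:main} applies with (II). If $g\le0$, it applies with $-w$ as the position.

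	In general, replace $F_2$ by $(1-\varepsilon)F_2+\varepsilon F_1$. Then $g$ becomes $(1-\varepsilon)g$ and the preceding case applies. Condition on the randomization and on the line of special arms, which can be drawn in advance. With respect to the original measure $(F_1+F_2)^{\otimes n}$, the payoffs have a density that is a product of $n$ factors in $[0,1]$. The replacement changes each factor by at most $\varepsilon$. By \eqref{eq:phi}, expected utilities change by $O(\varepsilon)$, uniformly over strategies. Letting $\varepsilon\downarrow0$ shows that the prescribed first move is optimal for every $m$, $\pi$, $n$ and $x$. After one trial the problem has the same form, with the posterior as prior and $x+Z_1$ in place of $x$. Induction on $n$ finishes the proof.
\end{proof}

\begin{rem}
	The case $d=1$, $m=2$ is the main theorem of \cite{Chen2022}. For Bernoulli laws and $\varphi=\mathbf{1}_{[k,\infty)}$, the function $g$ has constant sign. So playing the arm most likely to win stochastically maximizes the number of wins, for all $m$ and $d$. For $d=1$ this is the statement conjectured in \cite{Nouiehed2018}.
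\end{rem}

Finally we collect the conclusions for Aldous's problem.

\begin{cor}[Aldous's conjecture]\label{cor:aldous}
	Search the binary tree with independent edge weights of law $\mu$, starting from the root. For every strategy $\theta$, every $n\ge1$ and every $\ell\in\R$,
	\begin{align}
		\int_\ell^\infty\PP\bigl(B_n^{\M}\ge y\bigr)\,\ud y&\ge\int_\ell^\infty\PP\bigl(B_n^{\theta}\ge y\bigr)\,\ud y,\label{eq:space}\\
		\sum_{j=0}^{n}\PP\bigl(B_j^{\M}\ge\ell\bigr)&\ge\sum_{j=0}^{n}\PP\bigl(B_j^{\theta}\ge\ell\bigr).\label{eq:time}
	\end{align}
	If $\mu$ satisfies \eqref{eq:intro-density}, or is integer-valued with $\mu\{1\}\ge\mu\{2\}\ge\cdots$, then \eqref{eq:aldous} holds.
\end{cor}
\begin{proof}
	If the positive part of a weight has infinite mean, the first trial already makes both sides of \eqref{eq:space} infinite. Otherwise apply Theorem \ref{thm:convex} with $x=0$, $k=1$ and $\Phi(y)=(y-\ell)^+$. Each sum in \eqref{eq:time} equals $n+1-\E\min(\tau_\ell,n+1)$ for its strategy, so Corollary \ref{cor:discount} applies. The last assertion is Theorem \ref{thm:density} with $\Psi=\mathbf{1}\{\max(0,y_1,\dots,y_n)\ge\ell\}$.
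\end{proof}

\begin{rem}
	Both converses allow arbitrary initial positions. The converse in Theorem \ref{thm:convex} lets the number of children depend on the displacement, and the converse in Theorem \ref{thm:density} uses a utility of two order statistics. They do not classify the individual laws $\mu$ for which \eqref{eq:aldous} holds from the root of the binary tree. For example, we do not know whether it holds for Gaussian weights of positive mean.
\end{rem}

\end{document}
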